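\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Equilibrium Learning in Stochastic Parallel Gaussian Interference Channels: A Short Proof for Convergent Step Size Ratios, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Lok proposed the algorithm SDLA-I for learning the Nash equilibrium of a stochastic power control game. Their main theorem asserts almost sure convergence under a weak interference condition and summability conditions on the step sizes and estimation errors. We show that the theorem is false as stated: with four users, three channels and exact gradients, step sizes with oscillating ratios can make the iterates cycle. We then give a short proof of the theorem under the added assumption that the ratio of any two users' step sizes has a limit, possibly zero or infinity. As in the original proof, the gradient estimates are taken to be bounded. The result covers common step sizes and user-dependent polynomial decay rates. The proof is self-contained and uses a telescoping sum in place of the Robbins--Siegmund theorem or any martingale convergence theorem.
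\end{abstract}

\section{Introduction}

Power control over parallel Gaussian interference channels is often modeled as a game in which each link maximizes its own rate \cite{Yu}. For fixed channel gains and weak interference, this game is strongly monotone and has a unique Nash equilibrium (NE) \cite{Pang}. Lin and Lok \cite{LL} considered random gains with an unknown distribution. They introduced a projected gradient scheme, SDLA-I, in which every user has its own step sizes and an inexact gradient. Their main result \cite[Theorem 1]{LL} states that SDLA-I converges almost surely to the NE of the game with expected rates.

The shortest proofs we know for results of this kind derive a recursion for the squared distance to the NE and then apply a supermartingale convergence theorem, usually that of Robbins and Siegmund \cite{RS}. This is the route of \cite{LL}, of Jiang and Xu \cite{JX} for common step sizes, and of Yousefian, Nedi\'c and Shanbhag \cite{YNS}. The last work is the closest to ours. It allows user-dependent step sizes whose ratios stay below a constant smaller than $1+\mu/L$, where $\mu$ and $L$ are the monotonicity and Lipschitz constants. Step sizes of different orders are usually treated through limiting differential equations \cite{Borkar,LC,Chasnov}.

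The theorem in \cite{LL} places no restriction on the ratios, and in that generality it cannot be proved. We give an instance that satisfies all of its hypotheses and on which SDLA-I fails to converge with probability at least $1/2$. Asynchronous updates are known to destabilize some linear iterations and games \cite{CM,Wang}. Our example shows that this can happen within the channel model and the hypotheses of \cite{LL}.

We therefore add the assumption that each ratio of step sizes has a limit in $[0,\infty]$. We keep the other hypotheses and the conclusion of \cite[Theorem 1]{LL}, as well as the bound on the gradient estimates that its proof uses. The simplification comes from the fact that the iterates move slowly. For such a process, a telescoping sum already gives almost sure convergence, so no martingale convergence theorem or differential equation is needed. Beyond calculus and basic properties of projections and conditional expectations, we quote only Brouwer's theorem, for the existence of equilibria.

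Several ingredients are borrowed. The monotonicity estimate for fixed gains is due to Pang et al.\ \cite{Pang} (see also \cite[Lemma 2]{LL}), and we reprove it. Weighting the players goes back to Rosen \cite{Rosen}, and letting fast variables track an equilibrium set by slow ones is Borkar's idea \cite{Borkar}. Our Lemma \ref{lem:zero} combines three known devices. The truncated square appears in Liu, Xie and Zhang \cite{LXZ}, who then apply the Robbins--Siegmund theorem. The localization is that of \cite{RS}. Deducing convergence from weighted summability and small increments follows Alber, Iusem and Solodov \cite{AIS}; see \cite{Orabona,LM} for its use in stochastic gradient descent.

Section \ref{sec:model} recalls the model. Section \ref{sec:alg} describes SDLA-I and states the corrected theorem. Section \ref{sec:counter} gives the counterexample, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

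\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

The model is that of \cite{LL}. Users $i\in\cN=\{1,\dots,N\}$ share channels $k=1,\dots,K$. User $i$ chooses a power vector in
\[
\Phi_i=\Big\{p_i\in\mathbb{R}^K:\ 0\le p_i^k\le\bar p_i^k\ \text{for all }k,\ \ \sum_k p_i^k\le p_i^{\max}\Big\},
\]
where the masks and the budget satisfy $\max_k\bar p_i^k<p_i^{\max}<\sum_k\bar p_i^k$. Let $\Phi=\prod_i\Phi_i$. On channel $k$, the power gain from transmitter $j$ to receiver $i$ is $g_{ij}^k\ge0$, with $g_{ii}^k>0$, and the noise power at receiver $i$ is $\nu_i^k>0$. The gain vectors $g(0),g(1),\dots$ are independent copies of a bounded random vector $G$. The received power and the rate are
\[
I_i^k(p)=\nu_i^k+\sum_j g_{ij}^kp_j^k,\qquad
R_i(p|g)=\sum_k\ln\frac{I_i^k(p)}{I_i^k(p)-g_{ii}^kp_i^k}.
\]
The gradient $s_i(p|g)=\nabla_{p_i}R_i(p|g)$ has entries $g_{ii}^k/I_i^k(p)$. Since $G$ is bounded and $I_i^k\ge\nu_i^k$, the map $s(\cdot|g)=(s_i(\cdot|g))_{i\in\cN}$ is bounded and $L$-Lipschitz on $\Phi$, with constants independent of $g$. All norms are Euclidean.

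\subsection{Game Theoretical Formulation}

Player $i$ maximizes $\E[R_i(p|G)]$ over $p_i\in\Phi_i$. This utility is concave in $p_i$. By dominated convergence, its gradient is $\bar s_i(p)=\E[s_i(p|G)]$, and $\bar s$ is again $L$-Lipschitz. Hence $p_i$ is a best response to $p_{-i}$ if and only if the continuous nonnegative function
\[
r_i(p)=\max_{y\in\Phi_i}\ip{\bar s_i(p)}{y-p_i}
\]
vanishes at $p$. An NE is a profile at which every $r_i$ vanishes.

\section{Stochastic Algorithm for Learning NE}
\label{sec:alg}

\subsection{The Algorithm SDLA-I}

Given $p(0)\in\Phi$ and deterministic step sizes $a_i(n)\ge0$, SDLA-I computes
\[
p_i(n+1)=\mathcal{P}_{\Phi_i}\big[p_i(n)+a_i(n)\hat s_i(n)\big],
\]
where $\mathcal{P}$ denotes Euclidean projection. The estimate $\hat s_i(n)$, also written $\hat f_i(n)/p_i(n)$ in \cite{LL}, is a supergradient up to an error $\epsilon_i(n)\ge0$:
\begin{equation}
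R_i(y,p_{-i}(n)|g(n+1))\le R_i(p(n)|g(n+1))+\ip{\hat s_i(n)}{y-p_i(n)}+\epsilon_i(n)\quad\forall y\in\Phi_i.
\label{eq:eps}
\end{equation}
Let $\cF_n$ be generated by $(g(m),p(m))_{m\le n}$, and write $\E_n=\E[\,\cdot\,|\cF_n]$.

We make two standing assumptions explicit. First, the iterates do not anticipate the channel, so $g(n+1)$ is independent of $\cF_n$. Second, $\|\hat s_i(n)\|\le C$ for a constant $C$. This bound is not listed in \cite[Theorem 1]{LL}, but it is invoked at the start of the proof there. Since projections are nonexpansive, it gives
\begin{equation}
\|p_i(n+1)-p_i(n)\|\le Ca_i(n).
\label{eq:slow}
\end{equation}

\subsection{Convergence of SDLA-I}

As in \cite{LL}, interference is measured by the $N\times N$ matrix $\Gamma=\Gamma(g)$ with
\[
\Gamma_{ii}=1,\qquad \Gamma_{ij}=-\max_k\frac{g_{ij}^k}{g_{jj}^k}\cdot\frac{I_j^k(\bar p)}{\nu_i^k}\quad(i\ne j).
\]
We write $\Gamma\succ0$ if the least eigenvalue $\lambda_{\min}(\Gamma)$ of its symmetric part is positive. The first lemma describes the game under this condition.

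\begin{lem}
\label{lem:mono}
If $\Gamma\succ0$ almost surely, there is $\mu\in(0,L]$ such that
\begin{equation}
\ip{\bar s(p)-\bar s(q)}{p-q}\le-\mu\|p-q\|^2\quad\forall p,q\in\Phi.
\label{eq:mono}
\end{equation}
Moreover, fix $S\subsetneq\cN$. For each $p\in\Phi$ there is a unique $Q(p)\in\Phi$ that agrees with $p$ on $S$ and has $r_i(Q(p))=0$ for all $i\notin S$. It satisfies
\begin{align}
\ip{\bar s(p)}{p-Q(p)}&\le-\mu\|p-Q(p)\|^2,\label{eq:pull}\\
\|Q(p)-Q(p')\|&\le (L/\mu)\|p_S-p'_S\|.\label{eq:lip}
\end{align}
In particular, the game has a unique NE $p^*$, and $Q\equiv p^*$ when $S=\emptyset$.
\end{lem}
\begin{proof}
See Appendix \ref{app:mono}.
\end{proof}

The second lemma takes the place of the Robbins--Siegmund theorem.

\begin{lem}
\label{lem:zero}
Let $B,c>0$ and $\alpha_n\ge0$ be deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Let $V_n\in[0,B]$ and $\delta_n,\beta_n\ge0$ be $\cF_n$-measurable. Suppose that almost surely $\delta_n\to0$, $\sum\beta_n<\infty$, and
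\[
|V_{n+1}-V_n|\le B\alpha_n,\qquad \E_nV_{n+1}\le V_n-\alpha_n(cV_n-\delta_n)+\beta_n .
\]
Then $V_n\to0$ almost surely.
\end{lem}
\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}

We can now state the corrected theorem. Assumptions (i)--(iii) are those of \cite[Theorem 1]{LL}.

\begin{thm}
\label{thm:main}
Consider SDLA-I under the two standing assumptions above, and assume that:
\begin{itemize}
\item[(i)] $\Gamma\succ0$ almost surely.
\item[(ii)] $\sum_n\min_i a_i(n)=\infty$, and $\sum_n a_i(n)^2<\infty$ for every $i$.
\item[(iii)] $\sum_n\E_n[a_i(n)\epsilon_i(n)]<\infty$ almost surely for every $i$.
\item[(iv)] Any two players can be labeled $i,j$ so that $a_i(n)=(c_{ij}+o(1))\,a_j(n)$ as $n\to\infty$, for some constant $c_{ij}\ge0$.
\end{itemize}
Then $p(n)$ converges to the unique NE $p^*$, almost surely and in mean square.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
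\end{proof}

\begin{rem}
For positive step sizes, (iv) says that every ratio $a_i(n)/a_j(n)$ has a limit in $[0,\infty]$. It is automatic for a common step size. Both (ii) and (iv) hold for $a_i(n)=c_i(n+n_i)^{-\gamma_i}$, where each user picks $c_i,n_i>0$ and $\gamma_i\in(1/2,1]$ without coordination. We do not claim that (iv) is necessary. The condition in \cite{YNS} permits small oscillations of the ratios, while (iv) permits large or unbounded ratios.
\end{rem}

\begin{rem}
The proof in \cite[Appendix E]{LL} bounds $\sum_i a_i(n)\ip{s_i}{p_i^*-p_i(n)}$ from below by replacing each $a_i(n)$ with $\min_i a_i(n)$. Monotonicity controls only the unweighted sum, whose terms can have either sign. Assumption (iv) addresses this gap. That proof also bounds $R_i(p)-R_i(p_i^*,p_{-i})$ from above by the linearization at the iterate, whereas concavity gives the reverse inequality. Repairing this step needs no new assumption: we apply \eqref{eq:eps} at a point between $p_i(n)$ and the target.
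\end{rem}

\section{Nonconvergence with Oscillating Step Size Ratios}
\label{sec:counter}

We next show that assumption (iv) cannot simply be dropped.

\begin{thm}
\label{thm:counter}
There is an instance of the model with $N=4$ and $K=3$, together with an initial point and positive step sizes, for which the following holds. SDLA-I with the exact gradients $\hat s_i(n)=s_i(p(n)|g(n+1))$ satisfies the standing assumptions and (i)--(iii), but with probability at least $1/2$ the sequence $p(n)$ does not converge.
\end{thm}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

In the example, three users interact only through a fourth, the hub. They take turns adapting quickly together with the hub, while the other two barely move. Each turn drives the active user to the opposite end of its segment of full-power allocations.

\section{Conclusion}
\label{sec:concl}

The hypotheses of \cite[Theorem 1]{LL} do not guarantee that SDLA-I converges. With bounded gradient estimates they do so once the step size ratios have limits, and the proof then needs only strong monotonicity and a telescoping sum. We have not characterized the oscillating schedules for which convergence still holds.

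\appendices

\section{Proof of Lemma \ref{lem:mono}}
\label{app:mono}

Fix $g$ with $\Gamma\succ0$ and put $x=p-q$. Fix also a channel $k$ and omit it from the notation. Let $J_i=\sqrt{I_i(p)I_i(q)}$ and $u_i=g_{ii}|x_i|/J_i$. Since $\nu_i\le J_i\le I_i(\bar p)$,
\[
\big(s_i(q|g)-s_i(p|g)\big)x_i=\sum_j\frac{g_{ii}g_{ij}x_ix_j}{J_i^2}
\ge u_i^2-\sum_{j\ne i}\frac{g_{ij}J_j}{g_{jj}J_i}u_iu_j\ge\sum_j\Gamma_{ij}u_iu_j .
\]
Summing over $i$ and $k$ gives $\ip{s(q|g)-s(p|g)}{x}\ge\tau(g)\|x\|^2$, where
\[
\tau(g)=\lambda_{\min}(\Gamma)\min_{i,k}\big(g_{ii}^k/I_i^k(\bar p)\big)^2>0 .
\]
The Lipschitz bound forces $\tau(g)\le L$. Taking expectations proves \eqref{eq:mono} with $\mu=\E\tau(G)$.

With $q_S=p_S$ held fixed, Brouwer's theorem gives a solution of $q_i=\mathcal{P}_{\Phi_i}[q_i+\bar s_i(q)]$, $i\notin S$. These equations say that $r_i(q)=0$ for $i\notin S$. If $q'$ is such a solution for $p'$, then $\ip{\bar s_i(q')-\bar s_i(q)}{q_i-q_i'}\le0$ for $i\notin S$. Hence
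\[
\mu\|q-q'\|^2\le\ip{\bar s(q')-\bar s(q)}{q-q'}\le L\|q-q'\|\,\|p_S-p_S'\|,
\]
which proves uniqueness and \eqref{eq:lip}. Adding $\ip{\bar s(q)}{p-q}\le0$ to \eqref{eq:mono} gives \eqref{eq:pull}. \qed

\section{Proof of Lemma \ref{lem:zero}}
\label{app:zero}

Fix $\theta>0$ and let $U_n=(V_n-\theta)^+$. The derivative of $v\mapsto((v-\theta)^+)^2$ is $2$-Lipschitz, so
\begin{equation}
\big|U_{n+1}^2-U_n^2-2U_n(V_{n+1}-V_n)\big|\le B^2\alpha_n^2 .
\label{eq:taylor}
\end{equation}
Since $U_nV_n\ge\theta U_n$ and $U_n\le B$, it follows that
\[
c\theta\alpha_nU_n\le U_n^2-\E_nU_{n+1}^2+b_n,\qquad
b_n=B\alpha_n(2\delta_n-c\theta)^++2B\beta_n+B^2\alpha_n^2,
\]
and $\sum b_n<\infty$ almost surely. For an integer $H$, let $\chi_n$ be the indicator of $\{b_0+\dots+b_n\le H\}$. It is $\cF_n$-measurable and nonincreasing in $n$. Multiplying by $\chi_n$, taking expectations and telescoping gives
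\[
c\theta\,\E\sum_n\chi_n\alpha_nU_n\le B^2+H .
\]
Almost every path has $\chi_n\equiv1$ for some $H$, so $\sum\alpha_nU_n<\infty$ almost surely.

By \eqref{eq:taylor} again, $|U_{n+1}^2-U_n^2|\le2B\alpha_nU_n+B^2\alpha_n^2$, which is summable. Thus $U_n$ converges, and its limit is $0$ because $\sum\alpha_n=\infty$. Taking $\theta=1,\frac12,\frac13,\dots$ gives $V_n\to0$ almost surely. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Since $\Phi$ is bounded, it suffices to prove almost sure convergence. All $O(\cdot)$ and $o(\cdot)$ bounds below are deterministic, and Lemma \ref{lem:zero} is applied from a sufficiently large index onward.

\emph{One step of one player.} Let $q_i\in\Phi_i$ be $\cF_n$-measurable, and put $x_i=p_i(n)-q_i$ and $t=\mu/L\le1$. Take $y=p_i(n)-tx_i\in\Phi_i$ in \eqref{eq:eps}. Because $s$ is $L$-Lipschitz, the left side of \eqref{eq:eps} is at least
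\[
R_i(p(n)|g(n+1))-t\ip{s_i(p(n)|g(n+1))}{x_i}-\tfrac12Lt^2\|x_i\|^2 .
\]
Therefore
\[
\ip{\hat s_i(n)}{x_i}\le\ip{s_i(p(n)|g(n+1))}{x_i}+\tfrac{\mu}{2}\|x_i\|^2+\epsilon_i(n)/t .
\]
Nonexpansiveness gives $\|p_i(n+1)-q_i\|\le\|x_i+a_i(n)\hat s_i(n)\|$. Squaring and conditioning, we obtain
\begin{equation}
\E_n\|p_i(n+1)-q_i\|^2\le\|x_i\|^2+a_i(n)\big(2\ip{\bar s_i(p(n))}{x_i}+\mu\|x_i\|^2\big)+\beta_i(n),
\label{eq:step}
\end{equation}
where $\beta_i(n)=C^2a_i(n)^2+(2/t)\E_n[a_i(n)\epsilon_i(n)]$ is almost surely summable by (ii) and (iii).

\emph{One time scale.} Suppose first that all $c_{ij}$ are positive, as they are for a common step size. Put $\alpha_n=a_1(n)$, choose $w_i>0$ with $w_ia_i(n)=(1+o(1))\alpha_n$, and let $V_n=\sum_iw_i\|p_i(n)-p_i^*\|^2$. Sum \eqref{eq:step} with weights $w_i$ and $q=p^*$, and use \eqref{eq:pull} with $S=\emptyset$:
\[
\E_nV_{n+1}\le V_n-\alpha_n\big(\mu\|p(n)-p^*\|^2-o(1)\big)+\sum_iw_i\beta_i(n).
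\]
By \eqref{eq:slow}, $|V_{n+1}-V_n|=O(\alpha_n)$. Lemma \ref{lem:zero} with $c=\mu/\max_iw_i$ gives $V_n\to0$, which proves the theorem in this case.

\emph{Several time scales.} In general we use the same argument once per time scale. By (ii) and (iv), the players split into classes ordered from fastest to slowest. Within a class, the step sizes are asymptotically proportional with positive constants. If $i$ is in a slower class than $j$, then $a_i(n)=o(a_j(n))$. We show that $r_i(p(n))\to0$ almost surely for every $i$, by induction from the fastest class.

Let $M$ be a class, and let $F$ and $S$ be the sets of faster and slower players. By the induction hypothesis, $\rho_n=\sum_{i\in F}r_i(p(n))\to0$ almost surely. Take $Q$ from Lemma \ref{lem:mono} for this $S$, and put $x(n)=p(n)-Q(p(n))$. We have $x_i(n)=0$ for $i\in S$, and $-\ip{\bar s_i(p(n))}{x_i(n)}\le r_i(p(n))$ for $i\in F$. So \eqref{eq:pull} yields
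\begin{equation}
\sum_{i\in M}\ip{\bar s_i(p(n))}{x_i(n)}\le-\mu\|x(n)\|^2+\rho_n .
\label{eq:class}
\end{equation}
Let $\alpha_n$ be the step size of one member of $M$, choose $w_i$ for $i\in M$ as before, and put $V_n=\sum_{i\in M}w_i\|x_i(n)\|^2$. By \eqref{eq:slow} and \eqref{eq:lip}, the target $Q(p(n))$ moves by $o(\alpha_n)$ in one step. Hence $|V_{n+1}-V_n|=O(\alpha_n)$. Moreover, \eqref{eq:step} with $q=Q(p(n))$ and \eqref{eq:class} give
\[
\E_nV_{n+1}\le V_n-\alpha_n\big(\mu\|x(n)\|^2-2\rho_n-o(1)\big)+\sum_{i\in M}w_i\beta_i(n).
\]
By Lemma \ref{lem:zero}, $V_n\to0$ almost surely. The left side of \eqref{eq:class} then tends to $0$, so $x(n)\to0$. For $i\in M$, the function $r_i$ is uniformly continuous and vanishes at $Q(p(n))$. Thus $r_i(p(n))\to0$, which completes the induction.

For the slowest class $S=\emptyset$, and $x(n)\to0$ means that $p(n)\to p^*$. \qed

\section{Proof of Theorem \ref{thm:counter}}
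\label{app:counter}

\emph{The instance.} The players are $1,2,3$ and a hub $h$. The labels $1,2,3$ of players and channels are read modulo $3$. All noise powers are $1$ and all budgets are $9$. The hub has mask $5$ on every channel. Player $j\ne h$ has mask $8$ on channel $j$, mask $3$ on channel $j-1$, and mask $0$ on channel $j+1$. Its full-budget allocations form a segment with endpoints $v_j^{\sigma}$, $\sigma=\pm1$, where $v_j^\sigma$ puts power $7+\sigma$ on channel $j$ and $2-\sigma$ on channel $j-1$.

Let $\eta>0$ be small. The vector $G$ is uniform on three states $k=1,2,3$. In state $k$, all direct gains equal $\eta$ on channel $k$ and $\eta^2$ on the other two channels. The only nonzero cross gains in this state are
\[
g_{hk}^k=\eta,\qquad g_{k+1,h}^k=\tfrac53\eta .
\]
The only nonzero off-diagonal entries of $\Gamma$ are then $\Gamma_{hk}=-(1+8\eta)$ and $\Gamma_{k+1,h}=-\frac53(1+13\eta)$. Thus
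\[
\lambda_{\min}(\Gamma)=1-\tfrac12\big(\Gamma_{hk}^2+\Gamma_{k+1,h}^2\big)^{1/2}\longrightarrow1-\tfrac{\sqrt{34}}{6}>0\qquad(\eta\to0),
\]
so (i) holds for small $\eta$. Exact gradients are bounded and, by concavity, satisfy \eqref{eq:eps} with $\epsilon_i(n)=0$. Hence (iii) holds, as do the standing assumptions for any deterministic initial point.

On the channels with positive mask we have, uniformly on $\Phi$,
\begin{equation}
3\bar s_i^k(p)=\frac{\eta}{1+\eta\ell_i^k(p)}+\frac{2\eta^2}{1+\eta^2p_i^k}
=\eta+2\eta^2-\eta^2\big(\ell_i^k(p)+O(\eta)\big),
\label{eq:expand}
\end{equation}
where
\[
\ell_h^k(p)=p_h^k+p_k^k,\qquad \ell_j^j(p)=p_j^j,\qquad \ell_j^{j-1}(p)=p_j^{j-1}+\tfrac53p_h^{j-1}.
\]

\emph{One turn.} Let $Q^{(j)}$ be the map of Lemma \ref{lem:mono} for $S=\{j-1,j+1\}$. We claim that for all sufficiently small $\eta,\delta>0$, every $j$ and both signs $\sigma$,
\begin{equation}
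\|p_{j-1}-v_{j-1}^{-\sigma}\|\le\delta\ \text{ and }\ \|p_{j+1}-v_{j+1}^{\sigma}\|\le\delta
\quad\Longrightarrow\quad Q^{(j)}_j(p)=v_j^\sigma .
\label{eq:flip}
\end{equation}
To see this, set $q_S=p_S$ and $q_j=v_j^\sigma$, and let $q_h$ be the hub's best response to these choices. It suffices to show that $r_j(q)=0$. The constants implied by $O(\cdot)$ in this step are absolute.

Define $y\in\Phi_h$ by $y^{j-1}=3+\frac43\sigma$ and $y^j=y^{j+1}=3-\frac23\sigma$. For every $k$,
\[
\ell_h^k(q)=q_h^k-y^k+10+\tfrac13\sigma+O(\delta).
\]
The vector $y$ uses the whole budget, and so does $q_h$ because $\bar s_h>0$. Terms independent of $k$ therefore cancel when we insert \eqref{eq:expand} into $\ip{\bar s_h(q)}{y-q_h}\le0$. What remains is $\|q_h-y\|^2\le O(\eta+\delta)\|q_h-y\|$. Hence $q_h=y+O(\eta+\delta)$, and \eqref{eq:expand} gives
\begin{align*}
\frac{3}{\eta^2}\big(\bar s_j^j(q)-\bar s_j^{j-1}(q)\big)
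&=(2-\sigma)+\tfrac53\big(3+\tfrac43\sigma\big)-(7+\sigma)+O(\eta+\delta)\\
&=\tfrac29\sigma+O(\eta+\delta).
\end{align*}
For small $\eta$ and $\delta$ this has the sign of $\sigma$. Both gradient entries are positive, so $v_j^\sigma$ maximizes $\ip{\bar s_j(q)}{\cdot}$ over $\Phi_j$. Thus $r_j(q)=0$, which proves \eqref{eq:flip}. Fix such $\eta,\delta\in(0,1)$. This also fixes $\mu$, $L$ and $C$.

\emph{The step sizes.} Let $m_0$ be a large multiple of $6$. Divide time into consecutive phases $m=m_0,m_0+1,\dots$, where phase $m$ has $m^4$ iterations. In phase $m$, the hub and the player $j\equiv m\pmod 3$ are active and use step size $m^{-3}$. The other two players use $m^{-5}$. Assumption (ii) holds, since
\[
\sum_n\min_ia_i(n)=\sum_{m\ge m_0}m^{-1}=\infty,\qquad \sum_na_i(n)^2\le\sum_{m\ge m_0}m^{-2}<\infty .
\]
Within phase $m$, let $W_n=\|p(n)-Q^{(j)}(p(n))\|^2$, to which only the two active players contribute. By \eqref{eq:slow} and \eqref{eq:lip}, the target moves by $O(m^{-5})$ per iteration. Inequality \eqref{eq:step} was derived without (iv). Summing it over the active players and using \eqref{eq:pull} gives
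\[
\E_nW_{n+1}\le(1-\mu m^{-3})W_n+O(m^{-5}),
\]
with constants independent of $m$ and $m_0$. At the end of the phase, therefore,
\[
\E W_n=O(e^{-\mu m})+O(m^{-2})=O(m^{-2}).
\]
By Markov's inequality and a union bound, for large $m_0$ the following event has probability at least $1/2$: at the end of every phase, $W_n\le\delta^2/4$. Choose such an $m_0$ with $2C/m_0\le\delta/2$.

\emph{The cycle.} Start from $p_1(0)=v_1^{+1}$ and $p_2(0)=v_2^{-1}$, with any fixed feasible $p_3(0)$ and $p_h(0)$. On the event above, we show by induction that player $j\equiv m$ ends phase $m$ within $\delta/2$ of $v_j^{\sigma}$, where $\sigma=(-1)^m$.

Player $j-1$ ended phase $m-1$ within $\delta/2$ of $v_{j-1}^{-\sigma}$, and player $j+1$ ended phase $m-2$ within $\delta/2$ of $v_{j+1}^{\sigma}$. For the indices $m_0-1$ and $m_0-2$, the initial point supplies these facts. Since then, each of the two players has been inactive for at most two phases, and by \eqref{eq:slow} has moved by at most $2C/m_0\le\delta/2$. So \eqref{eq:flip} applies at the end of phase $m$, and $W_n\le\delta^2/4$ completes the induction.

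Consequently $p_3^3(n)>7.5$ at the end of each phase $m\equiv0\pmod6$, and $p_3^3(n)<6.5$ at the end of each phase $m\equiv3\pmod6$. On this event, $p(n)$ does not converge. \qed

\end{document}
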